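# Global Stability of Stationary States in District Heating Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The operation of district heating networks is commonly optimized with stationary models. This presupposes that a network whose suppliers hold the computed set points moves to the computed state. This paper examines when it does, taking into account heat losses, transport delays, and consumers that adapt their flow to the temperature they receive.

For networks with one supplier, a complete classification is obtained. If the network contains a cycle, then some demands admit three stationary states. If it is a tree in which the cooling rates of the pipes do not decrease away from the supplier, then it converges exponentially, for all demands and from every initial state. In every other tree, some constant demands admit a periodic oscillation. The first statement extends to pipes with flexible flow direction between several suppliers.

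In addition, an explicit lower bound on the consumer temperatures is shown to guarantee global convergence in every tree. This bound is best possible. In an example with two pipes, the stationary state is unstable for every supply temperature, including the cost-optimal one.

## 1 Introduction

District heating networks (DHNs) are moving towards lower temperatures, several heat sources, and meshed topologies. Pfetsch, Rehlich, Steinke, and Ulbrich [1] recently showed that the stationary operation of such networks can be optimized globally. They count two degrees of freedom per supplier, and they regard the stationary model as adequate if the network is not too large and the planning time steps are long enough.

An operator can only impose these degrees of freedom, e.g., a temperature and a pressure at each supplier. The flows are set by the consumers. A consumer that receives colder water draws more of it, which shortens the time the water spends in the pipes and later raises the temperature again. It is therefore natural to ask whether a network that is given the optimal set points reaches the optimal state at all.

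Earlier work covers several parts of this feedback loop. Dynamic DHN models have been optimized [2] and shown to be well-posed [3]. Equilibria of the hydraulic equations alone are studied in [4, 5]. Thermal transients and their stability are analyzed for given flows in [6, 7], and passivity properties are derived in [8]. Closest to our question is the work of Friedrich et al. [9]. They linearize a system in which the water of two suppliers is mixed and show that transport delays, together with the reaction of the consumers, can cause oscillations. We are not aware of a global convergence result for the nonlinear loop, or of a characterization of the networks in which it converges.

This paper gives such a characterization for all networks with one supplier. The decisive parameter is the *cooling rate* of a pipe, i.e., its heat loss coefficient divided by the heat capacity of the water it contains. The results are as follows:

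(i) Every pipe between two consumers that can carry flow in both directions gives rise to three stationary states for suitable demands (Theorem 6). This holds for arbitrary pipe parameters and any number of suppliers with a common pressure set point.

(ii) A tree whose cooling rates do not decrease away from the supplier converges globally and exponentially for all demands (Theorem 8).

(iii) Every other tree has unstable stationary states and periodic solutions for suitable demands (Theorem 15). Thus, oscillations require neither mixing nor a second supplier.

(iv) Every tree converges globally if its coldest consumer satisfies an explicit temperature bound, and this bound cannot be improved (Theorems 10 and 17).

The main tool is an entropy of the temperature gradient. For scalar equations, it is classical that monotone delay kernels have a stabilizing effect, see Pólya [10] and Levin and Nohel [11]. Here, the consumers are coupled through a tree and the delays depend on the state; see [12] for such threshold delays. The proof of (iv) adapts an iteration of Wright [13].

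Section 2 introduces the stationary and the time dependent model. Section 3 treats the number of stationary states. The convergence results are proved in Section 4. Section 5 constructs oscillations, completes the classification, and works out an example. Section 6 closes with open questions.

## 2 Mathematical Modeling of Heating Networks

### 2.1 Heating Networks

We use the networks of [1]. Their return part mirrors the supply part, and corresponding pipes carry equal flows [1, Section 3.2]. Since the suppliers deliver water at fixed temperatures, the return temperatures do not act on the supply part. It thus suffices to consider the supply graph $G=(V,A)$. It is simple and connected, and each node is either a *supplier* or a *consumer*. As in [1], a consumer may have demand $0$.

All temperatures are measured relative to the ambient temperature $\tau$. Table 1 lists the notation. There, $\ell_a$, $d_a$, and $\mu_a$ are the length, diameter, and heat loss coefficient of pipe $a$, while $\rho$ and $c_p$ are the density and specific heat capacity of water. All pipe parameters are positive.

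**Table 1: Model quantities.**

| Symbol | Description |
|---|---|
| $\theta=T-\tau$ | temperature above ambient |
| $\underline\theta=\underline T-\tau>0$ | outlet temperature of the consumers |
| $q_v\ge0$ | heat demand of consumer $v$, divided by $c_p$ |
| $m_v$, $m_a$ | mass flow through consumer $v$ and pipe $a$ |
| $\zeta_a$ | hydraulic resistance |
| $k_a=\mu_a\ell_a/c_p$ | heat loss parameter |
| $W_a=\rho\pi d_a^2\ell_a/4$ | mass of the water in the pipe |
| $\kappa_a=k_a/W_a$ | cooling rate |

**Assumption 1.** The demands are constant. Each supplier $r$ holds a constant temperature $\theta_r>\underline\theta$. All suppliers hold the same pressure difference between supply and return part, and it is large enough to serve the consumers.

We omit the capacity bounds of [1], which only decide whether a state is acceptable.

### 2.2 Stationary Model

Let $2p_v$ be the amount by which the pressure difference at $v$ falls short of that at the suppliers. Then $p_r=0$ at each supplier $r$. For all pipes $a=(u,v)$ and consumers $w$,

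$$
p_v-p_u=\zeta_a\,m_a|m_a|,\qquad \sum_{a\in\delta^-(w)}m_a-\sum_{a\in\delta^+(w)}m_a=m_w, \tag{1}
$$

where $\delta^-(w)$ and $\delta^+(w)$ are the arcs entering and leaving $w$. A consumer node $v$ with positive inflow has the temperature

$$
\theta_v=\frac{\sum_a |m_a|\,\theta_{u(a)}\,e^{-k_a/|m_a|}}{\sum_a|m_a|}. \tag{2}
$$

The sums run over the pipes that carry water into $v$, and $u(a)$ is the other end of $a$. This is the exact heat loss law stated in [1]. The first order approximation used there for computations is discussed in Remark 7.

A *stationary state* is a solution of (1) and (2) with $m_v=0$ if $q_v=0$, and otherwise with $m_v>0$ and

$$
m_v(\theta_v-\underline\theta)=q_v. \tag{3}
$$

### 2.3 Time Dependent Model

We will need the dynamics only for trees with one supplier $r$. Orient the pipes away from $r$, and let $P_v$ be the path from $r$ to $v$. Let $D\neq\emptyset$ be the set of consumers with positive demand. We delete the pipes that lie on no $P_v$ with $v\in D$. Every vector $m\in\mathbb R^D$ then defines the pipe flows

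$$
m_a=\sum_{v\in D:\ a\in P_v}m_v .
$$

By Lemma 5 below, there is a unique stationary state. Its values are marked by a star.

**Transport.** We use the standard transport equation, see, e.g., [2]. In the mass coordinate $\xi\in[0,W_a]$, it reads

$$
\partial_t\theta+m_a(t)\,\partial_\xi\theta=-\kappa_a\theta .
$$

The temperature is continuous at the nodes. Hence $y:=\log(\theta_r/\theta)$ starts at $0$ and grows at rate $\kappa_a$ while the water is in pipe $a$.

**Consumers.** Each consumer follows (3) as far as its valve permits. We fix any valve range with $0<\underline m<m_v^*<\overline m$ for all $v\in D$ and set $m_v=f_v(y_v)$. Here, $f_v(y)$ is the projection of $q_v/(\theta_re^{-y}-\underline\theta)$ onto $[\underline m,\overline m]$, and $f_v(y)=\overline m$ if the denominator is not positive. The function $f_v$ is nondecreasing and Lipschitz continuous. The valve range gives the model a meaning for arbitrary initial temperatures. Its bounds are inactive in all our counterexamples.

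**Trajectories.** No water stays in the tree for longer than $h:=\sum_aW_a/\underline m$. Consider a measurable flow history $\varphi:[-h,0]\to[\underline m,\overline m]^D$ and a node $v$ with $P_v=(a_1,\dots,a_n)$. Define the passing times $t_0<\dots<t_n=0$ and the value $Y_v(\varphi)$ by

$$
\int_{t_{j-1}}^{t_j}\varphi_{a_j}(s)\,ds=W_{a_j},\qquad Y_v(\varphi):=\sum_{j=1}^n\kappa_{a_j}(t_j-t_{j-1}). \tag{4}
$$

Write $m[t]$ for the history $s\mapsto m(t+s)$. Whatever the temperatures were at time $0$, for $t\ge h$ we have

$$
y_v(t)=Y_v(m[t])\quad(v\in V),\qquad m_v(t)=f_v(y_v(t))\quad(v\in D). \tag{5}
$$

A *trajectory* is a measurable function $m:[0,\infty)\to[\underline m,\overline m]^D$ that satisfies (5) for $t\ge h$.

**Lemma 2.** *The passing times and $Y_v$ are Lipschitz continuous in $\varphi$ with respect to the $L^1$-norm.*

*Proof.* Subtracting the equations (4) for two histories gives

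$$
\underline m\,|t_{j-1}-\tilde t_{j-1}|\le\|\varphi_{a_j}-\tilde\varphi_{a_j}\|_{L^1}+|D|\,\overline m\,|t_j-\tilde t_j|.
$$

The claim follows by induction, starting from $t_n=\tilde t_n=0$. ∎

By Picard iteration, any values on $[0,h)$ therefore extend to a unique trajectory. It is continuous on $[h,\infty)$, because translation is continuous in $L^1$.

We say that the network *settles* for given demands if $m(t)\to m^*$ as $t\to\infty$, uniformly over all trajectories. The temperatures then converge as well. This is what it means for the stationary model to be accurate for all sufficiently long time steps. A network of any topology that has several stationary states does not settle, since each of them is a constant solution.

## 3 Properties of Stationary States

### 3.1 Flows and Temperatures

We begin with standard facts on the hydraulic equations, cf. [14].

**Lemma 3.** *For given consumer flows $m_v\ge0$, System (1) has a unique solution. Its pipe flows minimize $J:=\frac13\sum_a\zeta_a|m_a|^3$ subject to flow conservation. They depend continuously and positively homogeneously on the consumer flows. No pipe carries water into a supplier, and the flow is acyclic even if all suppliers are identified.*

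*Proof.* System (1) is the optimality system of this strictly convex, coercive, and homogeneous problem, with multipliers $p$. This gives the first three claims. Water flows towards strictly larger values of $p$, which implies acyclicity. If the set $\{p<0\}$ were nonempty, it would consist of consumers and have a positive net outflow. Hence $p\ge0$, and no water enters a supplier. ∎

In the following, $m$ also denotes the entire flow from Lemma 3, and $\theta_v(m)$ is the temperature given by (2).

**Lemma 4.** *Let the consumer node $v$ have positive inflow under a flow $m^0$ with pressures $p^0$.*

*(a) The function $\lambda\mapsto\theta_v(\lambda m^0)$ is smooth and increasing on $(0,\infty)$. It tends to $0$ as $\lambda\to0$ and to a value larger than $\underline\theta$ as $\lambda\to\infty$.*

*(b) For $m$ near $m^0$ and $\lambda$ in a compact subset of $(0,\infty)$,*

$$
|\theta_v(\lambda m)-\theta_v(\lambda m^0)|\le C\max_a|m_a-m_a^0|,
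$$

*where the maximum is taken over the pipes that have an end $w$ with $p^0_w\le p_v^0$.*

*Proof.* By (2), $\theta_v(\lambda m^0)$ is a convex combination of the values $\theta_r\exp(-\lambda^{-1}\sum_{a\in P}k_a/|m_a^0|)$, where $P$ is a flow path from a supplier $r$ to $v$. The weights do not depend on $\lambda$. This proves (a).

For (b), we use induction on $p^0_v$. Pipes with $m_a^0\ne0$ keep their direction. Those that enter $v$ come from a supplier or from a node covered by the induction hypothesis. A pipe with $m_a^0=0$ contributes $O(|m_a|)$ to both sums in (2), since temperatures are bounded. ∎

### 3.2 Uniqueness in Trees

**Lemma 5.** *A tree with one supplier has exactly one stationary state for all demands.*

*Proof.* Equations (2) and (3) are equivalent to

$$
\log\frac{\theta_r}{\underline\theta+q_v/m_v}-\sum_{a\in P_v}\frac{k_a}{m_a}=0\qquad\forall\,v\in D .
$$

The first term is strictly increasing in $m_v$, and the second is a partial derivative of $-\sum_ak_a\log m_a$. Thus, the left hand sides form the gradient of a strictly convex function on $(0,\infty)^D$. Consider the box $[\varepsilon,1/\varepsilon]^D$ for small $\varepsilon$. Component $v$ of the gradient is negative where $m_v=\varepsilon$. Since $m_a\ge m_v$ on $P_v$, it is positive where $m_v=1/\varepsilon$. The minimum over the box is therefore interior, and it is the only critical point. ∎

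### 3.3 Flexible Flow Directions and Multiple States

A pipe between two consumers is *reversible* if each of its ends can be reached from a supplier by a path that avoids the other end. The pipes whose directions remain open in both networks of [1, Figure 3] are of this kind.

Water that creeps through a reversible pipe arrives at almost ambient temperature, which is below $\underline T$. A consumer that draws slightly more through this pipe therefore obtains less heat. We show that this always leads to multiple states.

**Theorem 6.** *Let $G$ have a reversible pipe with ends $u$ and $v$, and let all other consumers have demand $0$. Then there is a nonempty open set of positive demands $(q_u,q_v)$ with at least three stationary states.*

*Proof.* We first construct a flow in which the reversible pipe is idle. Fix $p^0=0$ at the suppliers and $p_u^0=p_v^0=1$. Choose the remaining values to minimize $\sum_{a=(w,w')}\zeta_a^{-1/2}|p^0_w-p^0_{w'}|^{3/2}$. The flow $m^0$ induced by these pressures is conserved at all other consumers. At such a consumer, $p^0$ either equals all neighboring values or lies strictly between two of them.

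Hence $0\le p^0\le1$, and in $Z:=\{p^0=1\}$ only $u$ and $v$ can have neighbors outside $Z$. By reversibility, both do. Thus, $u$ and $v$ have inflows $\alpha_u,\alpha_v>0$ and no outflow through pipes.

For $x\in[-\alpha_v,\alpha_u]$, let $m^x$ be the flow with consumer flows $\alpha_u-x$ at $u$ and $\alpha_v+x$ at $v$. For $w\in\{u,v\}$, define

$$
Q_w(\lambda,x):=\lambda m_w^x\big(\theta_w(\lambda m^x)-\underline\theta\big),\qquad \vartheta_w(\lambda):=\theta_w(\lambda m^0)-\underline\theta .
$$

We claim that for $x\downarrow0$, locally uniformly in $\lambda>0$,

$$
\begin{aligned}
Q_u(\lambda,x)&=Q_u(\lambda,0)-\lambda x\,\vartheta_u(\lambda)+O(x^{3/2}),\\
Q_v(\lambda,x)&=Q_v(\lambda,0)-\lambda x\,\underline\theta+O(x^{3/2}).
\end{aligned} \tag{6}
$$

Sending the amount $x$ through the idle pipe from $u$ to $v$ shows that $J(m^x)-J(m^0)\le Cx^3$. Moreover, $\nabla J(m^0)\cdot(m^x-m^0)=x(p^0_v-p^0_u)=0$. Each summand of $J$ is convex, and it is strongly convex near $m_a^0$ if $m_a^0\ne0$. On all such pipes, we get $m_a^x-m_a^0=O(x^{3/2})$.

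A pipe with $m_a^0=0$ has both ends or no end in $Z$. On the idle pipes outside $Z$, the flow $m^x$ has imbalance $O(x^{3/2})$ at every consumer. By Lemma 3, it decomposes into paths, each of which has an end at a consumer. It is therefore $O(x^{3/2})$. By Lemma 4(b), the water that reaches $u$ and $v$ from outside $Z$ changes by $O(x^{3/2})$ in amount and temperature.

On the pipes inside $Z$, the flow $m^x$ is acyclic and conserved except at $u$ and $v$. Its net outflow at $u$ is $x+O(x^{3/2})>0$. It is thus a sum of path flows from $u$ to $v$. In particular, it neither enters $u$ nor leaves $v$. By (2), it reaches $v$ with temperature $O(e^{-c/x})$ for some $c>0$. Consequently, both $\theta_u$ and the product $\lambda m_v^x\theta_v$ change by $O(x^{3/2})$. This proves (6).

By Lemma 4(a), there is a $\lambda_0$ at which $\vartheta_u,\vartheta_v>0$ and $\vartheta_u\vartheta_v<\underline\theta^2$. The derivatives $e_w:=\partial_\lambda Q_w(\lambda_0,0)$ are positive. The product of $\vartheta_ue_v/e_u$ and $\vartheta_ve_u/e_v$ is less than $\underline\theta^2$. After exchanging $u$ and $v$ if necessary, we can assume that $\vartheta_ue_v/e_u<\underline\theta$.

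By Lemma 4, for $q>0$ and $x\in[-\alpha_v,\alpha_u)$ the equation $Q_u(\lambda,x)=q$ has a unique solution $\lambda(q,x)$, which is continuous. Put $\Phi(q,x):=Q_v(\lambda(q,x),x)$ and $q_0:=Q_u(\lambda_0,0)$. Then (6) yields

$$
\Phi(q_0,x)-\Phi(q_0,0)=\lambda_0x\,(\vartheta_ue_v/e_u-\underline\theta)+o(x).
$$

Hence, for a small fixed $x_1>0$, the conditions

$$
0<\Phi(q_u,x_1)<q_v<\Phi(q_u,0)
$$

define a nonempty open set of demands.

As $x\downarrow-\alpha_v$, we have $\Phi(q_u,x)\to0$. As $x\uparrow\alpha_u$, we have $\lambda(q_u,x)\to\infty$, and by Lemma 4 the value $\theta_v-\underline\theta$ eventually exceeds a positive constant. Thus, $\Phi(q_u,x)\to\infty$. The equation $\Phi(q_u,x)=q_v$ therefore has a solution in each of $(-\alpha_v,0)$, $(0,x_1)$, and $(x_1,\alpha_u)$. These solutions are stationary states with different ratios $m_u/m_v$. ∎

**Remark 7.** Multiple states also occur if $e^{-k/|m|}$ is replaced by $1-k/|m|$, as in the optimization model of [1]. Take a triangle $r,u,v$ of identical pipes. Choose units with $k=1$ and $\underline\theta=66$, and let $\theta_r=138$. For the values $\tau=14$ °C and $\underline T=40$ °C of [1], this is a supply temperature of about $68$ °C. The flows $6$ on $(r,u)$, $1.1$ on $(u,v)$, and $6.1$ on $(r,v)$ satisfy (1), because $6^2+1.1^2=6.1^2$. They give $\theta_u=115$ and

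$$
q_u=4.9\cdot49=240.1,\qquad q_v=5.1\cdot138+0.1\cdot115-7.2\cdot66=240.1 .
$$

The mirror image is thus a second state for the same demands and set points.

## 4 Global Convergence in Trees

In this and the next section, $G$ is a tree with one supplier, unless stated otherwise.

### 4.1 Monotone Cooling Rates

We call the tree *monotone* if $\kappa_a\le\kappa_b$ whenever pipe $b$ starts at the end of pipe $a$. If all pipes have the same heat transfer per wall area, then $\kappa_a$ is proportional to $1/d_a$. In this case, the tree is monotone exactly if the pipes never widen in the direction of the flow.

**Theorem 8.** *A monotone tree settles for all demands. More precisely, for given demands and valve range there are $C,c>0$ such that every trajectory satisfies $|m(t)-m^*|\le Ce^{-ct}$.*

*Proof.* All constants below are independent of the trajectory. Since the flows are bounded, it suffices to consider times beyond a fixed multiple of $h$. For such times, the flows are continuous, so the passing times and all $y_v$ are continuously differentiable in $t$. Write $z_v:=\dot y_v$, and note that $z_r=0$.

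For a pipe $a=(u,v)$, let $\sigma_a(t)$ be the entry time of the water that leaves $a$ at time $t$. Then

$$
m_a(\sigma_a)\,\dot\sigma_a=m_a(t),\qquad y_v(t)=y_u(\sigma_a)+\kappa_a(t-\sigma_a).
$$

Define $g_a(t):=(\kappa_a-z_u(t))/m_a(t)$, which is the gradient $\partial_\xi y$ at the inlet. Its stationary value is $g_a^*=\kappa_a/m_a^*$. This definition and the derivative of the equation for $y_v$ give

$$
m_a(t)\,g_a(t)=\kappa_a-z_u(t),\qquad m_a(t)\,g_a(\sigma_a(t))=\kappa_a-z_v(t). \tag{7}
$$

Thus, $g_a=\kappa_a/m_a$ if $a$ starts at $r$. If $b$ follows $a$, then

$$
m_b(t)\,g_b(t)=\kappa_b-\kappa_a+m_a(t)\,g_a(\sigma_a(t)). \tag{8}
$$

By monotonicity and induction along the tree, all $g_a$ lie between two positive constants. By (7), $z_v$ is bounded and smaller than the cooling rate of every pipe incident to $v$.

With $\Psi(x):=x-1-\log x\ge0$, we define the entropy

$$
E(t):=\sum_{a}\kappa_a\int_{\sigma_a(t)}^tm_a(s)\,\Psi\!\Big(\frac{g_a(s)}{g_a^*}\Big)ds+\sum_{v\in D}\int_{y_v^*}^{y_v(t)}\big(f_v(y)-m_v^*\big)\,dy .
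$$

It is nonnegative and uniformly bounded. For $z<\kappa_a$, let

$$
\chi_a(z):=-z-\kappa_a\log\Big(1-\frac z{\kappa_a}\Big)=\int_0^z\frac{s}{\kappa_a-s}\,ds\ \ge\ \frac{z^2}{2(\kappa_a+|z|)} .
$$

By (7), the term of pipe $a=(u,v)$ in $E$ has the derivative

$$
\kappa_am_a\Big[\Psi\Big(\frac{\kappa_a-z_u}{m_ag_a^*}\Big)-\Psi\Big(\frac{\kappa_a-z_v}{m_ag_a^*}\Big)\Big]
=m_a\big[\chi_a(z_u)-\chi_a(z_v)\big]-(m_a-m_a^*)(z_v-z_u).
$$

Telescoping along the paths $P_w$ shows that

$$
\sum_{a=(u,v)}(m_a-m_a^*)(z_v-z_u)=\sum_{w\in D}(m_w-m_w^*)\,z_w,
$$

which is the derivative of the second sum in $E$. Hence

$$
\dot E=\sum_{a=(u,v)}m_a\big[\chi_a(z_u)-\chi_a(z_v)\big].
$$

Let $a(v)$ be the pipe entering $v$. The integral form of $\chi_a$ shows that $\chi_a(z)$ is nonincreasing in $\kappa_a$, for both signs of $z$. Therefore, $\chi_b(z_v)\le\chi_{a(v)}(z_v)$ for each pipe $b$ leaving $v$. Grouping the terms by nodes and using flow conservation, we obtain

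$$
\dot E\le-\sum_{v\in D}m_v\,\chi_{a(v)}(z_v)\le-c\sum_{v\in D}z_v^2 . \tag{9}
$$

It remains to bound $E$ by its dissipation. Fix $t$ and let $\delta^2:=\int_{t-2h}^t\sum_{v\in D}z_v^2\,ds$. Since the $f_v$ are Lipschitz continuous, $|m(s)-m(t)|\le C\delta$ on $[t-2h,t]$. Comparing $m[t]$ with the constant history $m(t)$ in Lemma 2 gives

$$
y_v(t)-y_v^*=\sum_{a\in P_v}k_a\Big(\frac1{m_a(t)}-\frac1{m_a^*}\Big)+O(\delta). \tag{10}
$$

The $f_v$ are also nondecreasing. At time $t$, we thus have

$$
c\,|m-m^*|^2\le\sum_{v\in D}(m_v-m_v^*)(y_v-y_v^*)\le-\sum_ak_a\frac{(m_a-m_a^*)^2}{m_am_a^*}+C\delta\,|m-m^*| .
$$

It follows that $|m-m^*|\le C\delta$ at time $t$, and hence on $[t-2h,t]$. Now (10) gives $|y_v(t)-y_v^*|\le C\delta$. The recursion (8) reaches back by at most $h$, so $|g_a-g_a^*|\le C\delta$ on $[t-h,t]$. Both parts of $E$ vanish to second order at the stationary values. Together with (9), this yields

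$$
E(t)\le C\delta^2\le C'\big(E(t-2h)-E(t)\big).
$$

Thus, $E$ decreases by the factor $C'/(1+C')$ over each interval of length $2h$. Finally, $|m(t)-m^*|^2\le C\delta^2\le C'E(t-2h)$, which proves the claim. ∎

**Remark 9.** The proof only uses that the $f_v$ are nondecreasing, Lipschitz continuous, and bounded by positive constants, and that a stationary state exists. It thus also covers other consumer characteristics, e.g., with a bypass flow.

### 4.2 A Temperature Criterion

For arbitrary trees, convergence can be certified from the stationary temperatures alone. Let $\theta^*:=\min_{v\in D}\theta_v^*$ and

$$
\Gamma:=\frac{\theta^*}{\theta^*-\underline\theta}\,\log\frac{\theta_r}{\theta^*}. \tag{11}
$$

**Theorem 10.** *If $\Gamma\le1$, then the tree settles.*

*Proof.* Let $\eta:=\log(\theta_r/\theta^*)=\max_{v\in D}y_v^*$ and $w_v:=\eta\,(m_v^*/m_v-1)$. Suppose that $-\alpha\le w_v\le\beta$ on $[t-h,t]$ for all $v\in D$, where $\alpha,\beta>0$. Summing over consumers gives

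$$
(1-\alpha/\eta)\,m_a\le m_a^*\le(1+\beta/\eta)\,m_a .
$$

We integrate this over the passage through pipe $a$. The travel time then lies between $1-\alpha/\eta$ and $1+\beta/\eta$ times its stationary value. Since $y_v^*\le\eta$, we get $-\alpha\le y_v(t)-y_v^*\le\beta$.

By the definition of $f_v$, the value $w_v(t)$ lies between $0$ and

$$
\frac{\eta\,\theta_v^*}{\theta_v^*-\underline\theta}\,\big(e^{-(y_v(t)-y_v^*)}-1\big).
$$

The first factor is at most $\Gamma\le1$. Hence $-(1-e^{-\beta})\le w_v(t)\le e^\alpha-1$.

Start with bounds $\alpha_0,\beta_0$ given by the valve range. By induction, $-\alpha_j\le w_v\le\beta_j$ on $[jh,\infty)$, where $\alpha_{j+1}=1-e^{-\beta_j}$ and $\beta_{j+1}=e^{\alpha_j}-1$. In particular, $\alpha_{j+2}=1-\exp(1-e^{\alpha_j})$.

We have $1-\exp(1-e^\alpha)<\alpha$ for all $\alpha>0$. This is clear for $\alpha\ge1$. For $\alpha<1$, it is equivalent to $e^\alpha-1<-\log(1-\alpha)$, which follows by comparing the power series. Thus, $\alpha_j\to0$ and $\beta_j\to0$. ∎

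**Remark 11.** Since $\log x\le x-1$, we have $\Gamma\le(\theta_r-\theta^*)/(\theta^*-\underline\theta)$. The linear constraints

$$
T_v\ge\tfrac12\,(T_r+\underline T)\qquad\forall\,v\in D
$$

therefore imply $\Gamma\le1$. If they are added to the optimization problem for a tree, with heat losses as in (2), then every feasible state is reached from all initial states.

## 5 Oscillations in Trees

### 5.1 Linearization

In the stationary state, let $I_{av}$ be the interval of all $s$ such that the water reaching $v$ at time $0$ was in pipe $a\in P_v$ at time $-s$. For $v,w\in D$, define

$$
M_{vw}(s):=\sum_{a\in P_v\cap P_w}\frac{\kappa_a}{m_a^*}\,\mathbf 1_{I_{av}}(s),\qquad b_v:=f_v'(y_v^*)=\frac{m_v^*\theta_v^*}{\theta_v^*-\underline\theta},\qquad K:=\operatorname{diag}(b)\,M .
$$

We denote Laplace transforms by a hat and put $\Delta(z):=\det(I+\hat K(z))$. The matrix $\hat M(0)$ has the entries $\sum_{a\in P_v\cap P_w}k_a/(m_a^*)^2$ and is positive semidefinite. Therefore, $\Delta(0)\ne0$.

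**Lemma 12.** *For small continuous $x=m-m^*$, Equation (5) takes the form*

$$
x(t)+\int_0^hK(s)\,x(t-s)\,ds=R(x[t]), \tag{12}
$$

*where $R(0)=0$ and $|R(\varphi)-R(\tilde\varphi)|\le C(\|\varphi\|+\|\tilde\varphi\|)\,\|\varphi-\tilde\varphi\|$ in the maximum norm.*

*Proof.* Equation (4) gives the exact formula

$$
Y_v(m^*+\varphi)-y_v^*=-\sum_j\frac{\kappa_{a_j}}{m^*_{a_j}}\int_{t_{j-1}}^{t_j}\varphi_{a_j}(s)\,ds .
$$

Replacing the $t_j$ by their stationary values $t_j^*$ produces the linear term with kernel $M$. The error is a linear combination of integrals of $\varphi$ from $t_j^*$ to $t_j$. By Lemma 2, each of these satisfies the stated estimate. Since $f_v$ is smooth near $y_v^*$, a Taylor expansion completes the proof. ∎

The next two lemmas are versions of the principle of linearized instability and of the Hopf bifurcation theorem. We include the proofs because the delays depend on the state. We call $m^*$ *unstable* if (5) has a solution on $(-\infty,0]$ with $m(0)\ne m^*$ and $m(t)\to m^*$ as $t\to-\infty$. Time shifts of this solution start arbitrarily close to $m^*$ and reach a fixed distance from it arbitrarily late. In this case, the tree does not settle.

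**Lemma 13.** *If $\Delta$ has a zero with positive real part, then $m^*$ is unstable.*

*Proof.* For $\operatorname{Re}z\ge0$, we have $\hat K(z)=O(1/|z|)$. Hence there is a zero $z_0$ of largest real part $\alpha>0$. Choose $c\in\ker(I+\hat K(z_0))$ with $\operatorname{Re}c\neq0$. Then $x^0(t):=\operatorname{Re}(e^{z_0t}c)$ solves (12) with right hand side $0$.

Let $X$ be the space of continuous functions on $(-\infty,0]$ with finite norm $\sup_te^{-2\alpha t}|x(t)|$. The Paley–Wiener theorem [15, Chapter 2, Theorem 4.1] states that a matrix kernel $N\in L^1(0,\infty)$ has an integrable resolvent if $\det(I+\hat N(z))\ne0$ for $\operatorname{Re}z\ge0$. Applied to $N(s)=e^{-2\alpha s}K(s)$, it shows that the left hand side of (12) is an invertible operator $L$ on $X$.

Consider the map that sends $x^1\in X$ to $L^{-1}$ applied to $t\mapsto R((\varepsilon x^0+x^1)[t])$. On the ball of radius $\varepsilon$, it has values $O(\varepsilon^2)$ and Lipschitz constant $O(\varepsilon)$ by Lemma 12. For small $\varepsilon$, its fixed point yields a solution $x=\varepsilon x^0+x^1$ of (12) with $x(0)\ne0$. ∎

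A zero of a map $\mathbb R^2\to\mathbb C$ is *regular* if the real Jacobian is invertible there.

**Lemma 14.** *Let the demands depend smoothly on a parameter $\lambda$, with $D$ fixed. Suppose that $(\omega,\lambda)\mapsto\Delta(i\omega,\lambda)$ has a regular zero $(\omega_0,\lambda_0)$ with $\omega_0>0$, and that $\Delta(iN\omega_0,\lambda_0)\ne0$ for all integers $N\ge2$. Then every neighborhood of $\lambda_0$ contains parameters for which $m^*$ is unstable and parameters for which (5) has a nonconstant periodic solution.*

*Proof.* Regularity means that $\partial_z\Delta\ne0$ and $\partial_\lambda\Delta/\partial_z\Delta\notin i\mathbb R$. The zero $i\omega_0$ is thus simple and crosses the imaginary axis as $\lambda$ varies. Lemma 13 gives the first claim.

For the second claim, let $\nu=(\omega,\lambda)$ and $\nu_0=(\omega_0,\lambda_0)$. Substitute $x(t)=\varepsilon w(\omega t)$, where $w$ is continuous and $2\pi$-periodic. Then (12) becomes $L_\nu w=\varepsilon^{-1}R_\nu(\varepsilon w)$. The right hand side is continuous in $\nu$. On bounded sets, its size and its Lipschitz constant in $w$ are $O(\varepsilon)$, uniformly near $\nu_0$. The operator $L_\nu$ is the identity plus a convolution whose kernel is continuous in $\nu$ with respect to the $L^1$-norm. It multiplies the Fourier coefficient $w_N$ by $A_N(\nu):=I+\hat K(iN\omega)$.

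At $\nu_0$, the matrices $A_N$ with $N\ne\pm1$ are invertible, and $A_1$ has corank one. Let $c$ span its kernel, and choose $l$ outside its range. Then

$$
B(\nu):=\begin{pmatrix}A_1(\nu)&-l\\ \bar c^{\,\top}&0\end{pmatrix}
$$

is invertible near $\nu_0$. We introduce an unknown $\beta\in\mathbb C$ and consider the system

$$
L_\nu w-2\operatorname{Re}(\beta\,l\,e^{i\,\cdot})=\varepsilon^{-1}R_\nu(\varepsilon w),\qquad \bar c^{\,\top}w_1=1 .
$$

As an operator in $(w,\beta)$, the left hand side is a compact perturbation of the identity. Comparing Fourier coefficients shows that it is injective at $\nu_0$. It is therefore invertible near $\nu_0$.

For small $\varepsilon$, the contraction principle gives a solution $(w_\varepsilon(\nu),\beta_\varepsilon(\nu))$. It is continuous in $\nu$ and lies within $O(\varepsilon)$ of the solution for $R=0$. For the latter, Cramer's rule yields $\beta_0(\nu)=\Delta(i\omega,\lambda)/\det B(\nu)$, which has a regular zero at $\nu_0$. By the homotopy invariance of the Brouwer degree, $\beta_\varepsilon$ has a zero $\nu_\varepsilon$ with $\nu_\varepsilon\to\nu_0$ as $\varepsilon\to0$. The corresponding $x$ solves (12), and it is nonconstant because $w_1\ne0$. ∎

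### 5.2 Necessity of Monotonicity

We now show that any violation of monotonicity leads to oscillations, regardless of the pipe lengths.

**Theorem 15.** *Let the tree not be monotone. Then for every $\theta_r>\underline\theta$ there are demands for which $m^*$ is unstable, and demands for which (5) has a nonconstant periodic solution.*

*Proof.* There is a path from $r$ with pipes $1,\dots,n$ and $\kappa_{n-1}>\kappa_n$. Let $D$ consist of the end nodes of these pipes, also numbered $1,\dots,n$. For pipe flows $F_1>\dots>F_n>F_{n+1}:=0$, put

$$
c_j:=\kappa_j/F_j,\qquad c_0:=0,\qquad \delta_j:=c_j-c_{j-1},\qquad s_j:=\sum_{l\ge j}W_l/F_l .
$$

We choose the $F_j$ nearly equal and generic. Then $\delta_1>0>\delta_n$, and $s_1,\dots,s_n$ are linearly independent over $\mathbb Q$. Both properties are invariant under scaling, so we can assume that $\sum_jk_j/F_j=\log(\theta_r/\underline\theta)$.

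Let $\theta_j(\lambda)$ be the temperatures under the flows $\lambda F_j$. Then $\theta_n(1)=\underline\theta$. For $\lambda>1$, all $\theta_j(\lambda)$ exceed $\underline\theta$, and (3) defines positive demands for which these flows are stationary. Let $M$ be the kernel for $\lambda=1$. The kernel for general $\lambda$ is $s\mapsto\lambda^{-1}M(\lambda s)$. Hence $\Delta(\lambda z,\lambda)$ is a positive multiple of

$$
\det\big(\operatorname{diag}(\beta_1,\dots,\beta_n)+\hat M(z)\big),\qquad \beta_j:=\frac{\lambda^2}{b_j}=\frac{\lambda\,(1-\underline\theta/\theta_j(\lambda))}{F_j-F_{j+1}} .
$$

The $\beta_j$ are smooth near $\lambda=1$. At $\lambda=1$, we have $\beta_j>0$ for $j<n$, while $\beta_n=0$ and $\beta_n'>0$. We can thus use $\beta:=\beta_n$ as the parameter, and $\beta>0$ corresponds to $\lambda>1$.

Each entry of $i\omega\hat M(i\omega)$ is a finite sum of pure oscillations in $\omega$. In particular, with $\mathbf s=(s_1,\dots,s_n)$,

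$$
i\omega\hat M_{nn}(i\omega)=P(\omega\mathbf s),\qquad P(\phi):=\sum_{j=1}^n\delta_j\,(1-e^{-i\phi_j}).
$$

For large $\omega$ and small $\beta$, the leading $(n-1)\times(n-1)$ block of the above matrix at $z=i\omega$ has a bounded inverse. Taking the Schur complement, the determinant equals a smooth nonzero factor times

$$
S(\omega,\beta)=i\omega\beta+P(\omega\mathbf s)+O(1/\omega).
$$

The first derivatives of the error term are also $O(1/\omega)$.

Since $\delta_1>0>\delta_n$, we can choose $\phi_1\in(-\pi,0)$ and $\phi_n\in(0,\pi)$ with

$$
\delta_1(1-\cos\phi_1)+\delta_n(1-\cos\phi_n)=0.
$$

Let all other $\phi_j$ be $0$. Then $P(\phi)=-i\gamma_0$, where $\gamma_0:=\sum_j|\delta_j\sin\phi_j|>0$. By Kronecker's approximation theorem, there are $\omega_l\to\infty$ with $\omega_l\mathbf s\to\phi$ modulo $2\pi$. Consequently,

$$
S(\omega_l+\xi,\ \gamma/\omega_l)\ \longrightarrow\ i\gamma+P(\phi+\xi\mathbf s)
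$$

in $C^1$ on bounded sets of $(\xi,\gamma)$. The limit vanishes at $(0,\gamma_0)$. There, its $\gamma$-derivative is $i$, and its $\xi$-derivative has real part $\sum_j\delta_js_j\sin\phi_j<0$. This zero is therefore regular and persists for large $l$. We obtain regular zeros $(\tilde\omega_l,\tilde\beta_l)$ of $S$ with

$$
\tilde\omega_l\to\infty,\qquad\tilde\omega_l\mathbf s\to\phi\ \ (\mathrm{mod}\ 2\pi),\qquad\tilde\omega_l\tilde\beta_l\to\gamma_0 .
$$

In particular, $\tilde\beta_l>0$.

It remains to exclude resonances. The function $\psi(x):=\sup_{N\ge2}|\sin Nx|/N$ is continuous and $2\pi$-periodic, with $\psi(0)=0$. If $\sin x\ne0$, then $\psi(x)<|\sin x|$, because each term is smaller than $|\sin x|$ and the terms tend to $0$. Uniformly in $N\ge2$, we thus get

$$
\frac1N\operatorname{Im}S(N\tilde\omega_l,\tilde\beta_l)\ \ge\ \tilde\omega_l\tilde\beta_l-\sum_j|\delta_j|\,\psi(\tilde\omega_ls_j)-O(1/\tilde\omega_l)\ \longrightarrow\ \gamma_0-\sum_j|\delta_j|\,\psi(\phi_j)>0 .
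$$

The change of variables $(\omega,\beta)\mapsto(\lambda\omega,\lambda)$ preserves regularity. Hence Lemma 14 applies for large $l$. ∎

This completes the classification.

**Corollary 16.** *Consider any heating network with one supplier and any supply temperature $\theta_r>\underline\theta$.*

*(a) The stationary state is unique for all demands if and only if $G$ is a tree.*

*(b) The network settles for all demands if and only if $G$ is a monotone tree.*

*Proof.* If $G$ contains a cycle, take a shortest path from $r$ to this cycle, ending at $w$. Since $G$ is simple, the cycle has a pipe that is not incident to $w$. This pipe is reversible, so Theorem 6 applies. For trees, the claims follow from Lemma 5 and Theorems 8 and 15. ∎

### 5.3 Results for a Network with Two Pipes

Finally, consider two pipes $1$ and $2$ in series, with a single positive demand $q$ at the end. This network shows that Theorem 10 is sharp, and it allows an explicit computation.

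**Theorem 17.**

*(a) For all $\theta_r>\theta^*>\underline\theta$ with $\Gamma>1$, the two pipes and the demand can be chosen such that the stationary consumer temperature is $\theta^*$ and $m^*$ is unstable.*

*(b) Let $W_1=W_2$ and $k_1>k_2$. Define $\omega_0\in(\pi/2,\pi)$ and $\Gamma_0$ by*

$$
\cos\omega_0=-\frac{k_1+k_2}{2k_1},\qquad\Gamma_0:=-\omega_0\cot\omega_0 .
$$

*Then $m^*$ is unstable whenever $\Gamma>\Gamma_0$, and nonconstant periodic solutions exist for values of $\Gamma$ arbitrarily close to $\Gamma_0$. If $q\le\underline\theta\,(k_1+k_2)/\Gamma_0$, then $m^*$ is unstable for every supply temperature.*

*Proof.* For (a), let $\eta:=\log(\theta_r/\theta^*)$ and $q:=\theta^*-\underline\theta$. Take $W_1=\varepsilon$, $W_2=1$, $k_1=(1-\varepsilon)\eta$, and $k_2=\varepsilon\eta$. Then $m^*=1$ and

$$
\Delta(z)=1+\Gamma\Big(\varepsilon\int_0^1e^{-zs}ds+\frac{1-\varepsilon}{\varepsilon}\int_1^{1+\varepsilon}e^{-zs}ds\Big).
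$$

As $\varepsilon\to0$, this converges locally uniformly to $1+\Gamma e^{-z}$, which vanishes at $\log\Gamma+i\pi$. Hurwitz's theorem and Lemma 13 give the claim.

For (b), we have $\log(\theta_r/\theta^*)=(k_1+k_2)/m^*$. Together with (3), this gives

$$
\Gamma=\theta^*(k_1+k_2)/q. \tag{13}
$$

By (11), $\Gamma$ is a diffeomorphism from $\theta^*\in(\underline\theta,\theta_r)$ onto $(0,\infty)$. It can thus serve as a parameter for the demand. Measuring $z$ in units of $m^*/W_1$, we get

$$
\Delta(z)=1+\frac{\Gamma\,U(z)}{(k_1+k_2)\,z},\qquad U(z):=(1-e^{-z})(k_2+k_1e^{-z}).
$$

A direct computation shows that

$$
U(i\omega)=(1-\cos\omega)(2k_1\cos\omega+k_1+k_2)+i\sin\omega\,(2k_1\cos\omega-k_1+k_2).
$$

For $\omega>0$, the equation $\Delta(i\omega)=0$ requires $U(i\omega)$ to be purely imaginary and nonzero. This forces $\cos\omega=\cos\omega_0$, and then $\Delta(i\omega)=1+\Gamma\tan(\omega)/\omega$. The zeros on the positive imaginary axis are therefore given by

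$$
\omega=\omega_0+2\pi j,\qquad\Gamma=-(\omega_0+2\pi j)\cot\omega_0,\qquad j=0,1,2,\dots
$$

At each of them, $\partial_\Gamma\Delta=-1/\Gamma$ and $\operatorname{Re}\partial_z\Delta=\partial_\omega\operatorname{Im}\Delta(i\omega)>0$. Each is thus regular and crosses from left to right as $\Gamma$ increases. Zeros with $\operatorname{Re}z\ge0$ satisfy $0<|z|\le2\Gamma$, so they cannot leave the right half plane in another way. Hence Lemma 13 applies for all $\Gamma>\Gamma_0$. At $\Gamma_0$, the only imaginary zeros are $\pm i\omega_0$, so Lemma 14 applies as well. The last claim follows from (13) and $\theta^*>\underline\theta$. ∎

As an example, take a pipe of length 400 m and diameter 25 mm, followed by one of length 100 m and diameter 50 mm. Let both have $\mu_a=0.2$ W/(m K), and let $\tau=14$ °C and $\underline T=40$ °C. Then $\cos\omega_0=-5/8$ and $\Gamma_0\approx1.80$.

At a supply temperature of 80 °C, periodic solutions branch off at a demand of about 2.1 kW. The consumer then receives water at about 52 °C, and the period is about 3.6 hours. For demands of at most 1.4 kW, the stationary state is unstable for every choice of set points. In particular, every global optimum of the stationary problem with heat losses as in (2) is unstable.

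Exchanging the two pipes changes neither the stationary flow nor the stationary temperatures and pressures at the supplier and the consumer. The optimal cost thus remains the same. By Theorem 8, however, the exchanged network settles for all demands.

## 6 Conclusion

A heating network with one supplier reaches its stationary state for all demands exactly if it is a tree with monotone cooling rates. In other trees, stationary optimization can be safeguarded by one linear constraint per consumer. If flow directions are flexible, the set points need not even determine the state.

The oscillations found here require $\Gamma>1$ and are thus a low-load effect. If monotonicity is violated only slightly, their frequency may be high, and they might then be damped by axial diffusion or by the heat capacity of the pipe walls. Neither effect is part of the model. Open questions include the stability of the periodic solutions and a criterion like Theorem 10 for meshed networks with several suppliers.

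## References

[1] M. E. Pfetsch, L. Rehlich, F. Steinke, and S. Ulbrich, "Global optimization of flexible district heating networks," arXiv:2608.18046, 2026.

[2] R. Krug, V. Mehrmann, and M. Schmidt, "Nonlinear optimization of district heating networks," arXiv:1910.06453, 2019.

[3] R. Borsche, M. Eimer, M. Garavello, and E. Rossi, "Analysis of district heating networks," *Appl. Math. Optim.*, vol. 87, art. 38, 2023.

[4] M. Jeeninga, J. E. Machado, M. Cucuzzella, G. Como, and J. Scherpen, "On the existence and uniqueness of steady state solutions of a class of dynamic hydraulic networks via actuator placement," in *62nd IEEE Conference on Decision and Control*, 2023, pp. 3652–3657.

[5] A. Hällström, F. Agner, and R. Pates, "On properties of hydraulic equilibria in district heating networks," arXiv:2510.04524, 2025.

[6] M. Chertkov and N. N. Novitsky, "Thermal transients in district heating systems," arXiv:1702.07634, 2017.

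[7] I. El Haskouki and H. Gernandt, "Delay-dependent passivity and stability of linear port-Hamiltonian systems," arXiv:2606.13897, 2026.

[8] J. E. Machado, M. Cucuzzella, and J. M. A. Scherpen, "Modeling and passivity properties of multi-producer district heating systems," *Automatica*, vol. 142, art. 110397, 2022.

[9] P. Friedrich, K. Kuroptev, T. Huynh, and S. Niessen, "Stability analysis and mitigation of thermo-hydraulic oscillations in multi-supplier district heating systems," *Energies*, vol. 18, art. 1126, 2025.

[10] G. Pólya, "Über die Nullstellen gewisser ganzer Funktionen," *Math. Z.*, vol. 2, pp. 352–383, 1918.

[11] J. J. Levin and J. A. Nohel, "On a nonlinear delay equation," *J. Math. Anal. Appl.*, vol. 8, pp. 31–44, 1964.

[12] A. R. Humphries, A. S. Eremin, and Z. Wang, "Practicalities of state-dependent and threshold delay differential equations," arXiv:2510.17126, 2025.

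[13] E. M. Wright, "A non-linear difference-differential equation," *J. Reine Angew. Math.*, vol. 194, pp. 66–87, 1955.

[14] M. Collins, L. Cooper, R. Helgason, J. Kennington, and L. LeBlanc, "Solving the pipe network analysis problem using optimization techniques," *Management Sci.*, vol. 24, pp. 747–760, 1978.

[15] G. Gripenberg, S.-O. Londen, and O. Staffans, *Volterra Integral and Functional Equations*. Cambridge University Press, 1990.
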